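# Isotropy Can Replace Labels: Dimension-Free Stability and Guaranteed Risks for Overlapping Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $C$-category problems in $\mathbb R^d$, $d\geqslant 4C$, whose class conditional densities are isotropic, with centers at least $\Delta$ apart and supports of radius at most $\sigma\sqrt d$. The centers, priors and radial profiles are unknown, and the profiles need not be smooth or monotone. We prove that, up to the names of the categories, the labeled distribution is a Lipschitz function of the unlabeled one in total variation. For fixed $C$, the best constant valid in all these dimensions is of order $(1+\sigma/\Delta)^{2C-1}$. Two statistical results follow, again up to the names of the categories and for fixed $C$ and $\sigma/\Delta$. First, $n$ unlabeled examples determine, to within order $\sqrt{d/n}$, the risks of all isotropic kernel machines with a linear kernel and a fixed rational exponent. Second, for bounded centers, densities of bounded variation, $\Delta\leqslant\sigma$ and $n\geqslant d\geqslant16C$, the minimax excess risk is of order $(d/n)^{1/3}$ both with and without labels.

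*AMS (2000) subject classification.* Primary 62H30; Secondary 62G05, 68Q32.

*Keywords and phrases.* Isotropy, multi-category classifiers, nonparametric mixtures, guaranteed risks.

## 1 Introduction

Guermeur and Wicker (2025) designed the isotropic kernel machine (IKM) to take advantage of isotropic categories without postulating a parametric model. Their guaranteed risk is distribution-free, so it does not say what isotropy is worth to the learner. This article gives an answer in Euclidean space. When the categories have separated centers and bounded radii, and the dimension is at least four times their number, isotropy can take the place of the labels.

If a mixture is identifiable and known exactly, labels are needed only to name its components (Castelli and Cover 1995). Identifiability holds for many parametric families of elliptical laws (Holzmann et al. 2006), and for nonparametric components under separation conditions (Aragam et al. 2020). It says little about finite samples, since simple identifiable nonparametric mixtures can require superpolynomially many examples (Tai and Aragam 2023). What matters is the modulus of continuity of the map from the mixture to its components. We prove that under the assumptions above this modulus is linear in total variation, with a constant that depends neither on the dimension nor on the profiles.

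The closest quantitative results concern parametric families. Heinrich and Kahn (2018) and Wu and Yang (2020) obtained optimal rates on the line. Doss et al. (2023) proved a dimension-free equivalence between Hellinger distance and moment tensors for Gaussian location mixtures. Zhang and Meilă (2023) studied total variation stability for well-separated spherical Gaussians. Beyond the Gaussian case, spherical mixtures have been learned under large separation (Vempala and Wang 2004) or under conditions on the characteristic functions (Kalavasis et al. 2026). On the line, Bordes et al. (2006) and Hunter et al. (2007) allowed an unknown symmetric shape, common to all the components. Risks have been estimated without labels by assuming normal scores (Balasubramanian et al. 2011) or conditionally independent views (Steinhardt and Liang 2016). Here every category has its own arbitrary profile, and the categories may overlap almost completely.

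Section 2 presents the model and the stability theorem. Section 3 derives a guaranteed risk that uses no label. Section 4 compares learning with and without labels, and Section 5 concludes. The proofs are in the appendices.

## 2 The Model and Its Stability

**2.1 Theoretical Framework** Descriptions are identified with their feature vectors, which belong to $\mathbb R^d$. This corresponds to the linear kernel, as in the isotropic examples of Guermeur and Wicker (2025). There are $C\geqslant2$ categories.

A *problem* is the distribution $P$ of a pair $(X,Y)$ in $\mathbb R^d\times[\![1;C]\!]$, and $P_X$ is the distribution of $X$. For a permutation $\tau$, we write $P^\tau$ for the distribution of $(X,\tau(Y))$. A classifier $g$ returns a category, or a dummy value that permutations leave fixed. Its risk is $L_P(g)=P(g(X)\neq Y)$, and $L_P^*$ is the Bayes risk. We write $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm.

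A function is *isotropic about* $O$ if it has the form $G(\|x-O\|^2)$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $d$, $n$, $\sigma$ or $\Delta$.

**Definition 1** (Isotropic problems) For $\sigma,\Delta>0$, let $\mathcal I$ be the set of problems for which there are centers $O_1,\dots,O_C$, at mutual distances at least $\Delta$, with the following property. Each measure $P(X\in\cdot\,,Y=k)$ has a density $F_k$ that is isotropic about $O_k$ and vanishes for $\|x-O_k\|>\sigma\sqrt d$. We set
$$\Lambda=(1+\sigma/\Delta)^{2C-1}.$$

With this normalization, $\sigma$ bounds the standard deviation of each category in every direction. The priors $\int F_k$ are unrestricted and may be zero. When $\Delta\leqslant\sigma$, the radii may be $\sqrt d$ times the distances between centers, or more.

**2.2 Stability** The main result is the following.

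**Theorem 1** *Let $d\geqslant4C$. For all $P,Q\in\mathcal I$, there is a permutation $\tau$ such that*
$$\|P_X-Q_X\|_1\leqslant\|P-Q^\tau\|_1\leqslant K\Lambda\,\|P_X-Q_X\|_1,$$
*where $K=C^{O(C)}$ depends on $C$ only.*

Some separation is necessary, because concentric categories can exchange mass freely. Some condition on $d$ is also necessary: on the line, the uniform law on $[0,3]$ can be cut into two symmetric pieces at any point. The next result shows that $\Lambda$ is the correct factor.

**Proposition 1** *Let $\Delta\leqslant\sigma$. For all $d$ large enough in terms of $C$ and $\sigma/\Delta$, there are $P,Q\in\mathcal I$ whose smallest priors differ by at least $c$, and such that*
$$\forall n\geqslant1,\quad\|P_X^n-Q_X^n\|_1\leqslant K\sqrt n/\Lambda .$$
*Here $c$ and $K$ depend on $C$ only.*

The case $n=1$ shows that Theorem 1 is optimal up to the value of $K$. The general case shows that order $\Lambda^2$ unlabeled examples are needed even to estimate the risks of the constant classifiers, up to permutation.

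**2.3 Separating the Categories** Theorem 1 comes from an explicit linear formula that extracts a group of categories from their mixture. The formula evaluates the mixture at the following points.

**Definition 2** (Moves and test sets) Let $N\geqslant2$ and $d\geqslant2N$. A *frame* consists of an affine subspace $E$ of dimension $N-1$, a unit vector $v$ parallel to $E$, and real numbers $c_1,\dots,c_N$. Write $x=y+z$, where $y$ is the orthogonal projection of $x$ on $E$, and put $\varrho=\|z\|$ and $u=\langle v,x\rangle$. For $s\in\{-1,1\}^N$, let
$$\Omega_s=\{x:\ \varrho>0,\ s_l(c_l-u)>0\text{ for all }l\}.$$
Let $\gamma\geqslant0$, and let $\mathbf a\in\mathbb R^N$ satisfy $0\leqslant s_la_l\leqslant1/(N\sqrt d)$ for all $l$. Put
$$a=\sum_la_l,\qquad\ell(x)=\sum_la_l(c_l-u),\qquad w(x)=1+\gamma-a^2+\frac{2\ell(x)}{\varrho}.$$
On $\Omega_s$ we have $\ell\geqslant0$ and $w\geqslant1+\gamma-1/d>0$. The associated *move* is the map defined on $\Omega_s$ by
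$$\Psi_{\mathbf a,\gamma}(x)=y+a\varrho v+\sqrt{w(x)}\,z .$$
For a Borel set $S$, let $\mathcal T_N(S)$ be the family of the sets
$$\Psi_{\mathbf a,\gamma}\big(\{x\in S\cap\Omega_s:\ \varrho^2w>t_1,\ w<t_2\}\big),$$
over all frames, all $s$, $\mathbf a$, $\gamma$ as above, and all real $t_1,t_2$.

If $O_j\in E$ and $c_j=\langle v,O_j\rangle$, expanding the square gives
$$\|\Psi_{\mathbf a,\gamma}(x)-O_j\|^2=\|x-O_j\|^2+\gamma\varrho^2+2\varrho\sum_la_l(c_l-c_j).\tag{1}$$
The right-hand side does not depend on $a_j$. Taking a difference in $a_j$ therefore removes the category centered at $O_j$, whatever its profile. Moreover, the sign constraints ensure that a move never reduces volume by more than a factor $2$, which is why the dimension disappears from the bounds.

**Lemma 1** (Separation) *Let $N\geqslant2$ and $d\geqslant2N$. For $j\in[\![1;N]\!]$, let $F_j\in L^1(\mathbb R^d)$ be real-valued, isotropic about $O_j$, and zero for $\|x-O_j\|>\sigma\sqrt d$. Let $A\subset[\![1;N]\!]$ satisfy $\|O_j-O_l\|\geqslant\Delta$ whenever $j\in A$ and $l\notin A$. Put $F=\sum_jF_j$ and $F_A=\sum_{j\in A}F_j$. Then, for every Borel set $S$,*
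$$\left|\int_SF_A\right|\leqslant K_N\left(1+\frac\sigma\Delta\right)^{N-1}\sup_{T\in\mathcal T_N(S)}\left|\int_TF\right|,$$
*where $K_N=N^{O(N)}$ depends on $N$ only.*

Centers on the same side of the partition may be arbitrarily close. This allows a category to be compared with an estimate that has a slightly different center, without any regularity of the profiles.

Two ingredients of the proof have classical antecedents. Radial functions become ridge functions after lifting to a paraboloid, and difference operators are a standard way to eliminate ridge functions (see Pinkus, 2015). Our integration in $\gamma$ is related to Stein's identity for spherical laws with a residual vector (see Fourdrinier et al., 2018).

## 3 Guarantees on the Generalization Error

Without regularity, $P_X$ cannot be estimated in total variation at any uniform rate. Lemma 1 shows that this is not needed: it suffices to estimate the probabilities of the test sets.

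**3.1 Function Class and Function Selection**

**Definition 3** (Algebraic class) A class $\mathcal G=\{g_\theta:\theta\in\Theta\subset\mathbb R^D\}$ has *type* $(D,r,\nu)$ if $g_\theta(x)$ is determined by the signs of $r\geqslant1$ polynomials in $(x,\theta)$ of degree at most $\nu$.

The usual bound on the VC dimension of the decision regions of such a class is of order $D\ln(2r)$ for fixed $\nu$ (Goldberg and Jerrum 1995).

**Definition 4** (Learning without labels) Let $\mathcal T$ be the union of the families $\mathcal T_{2C}(g^{-1}(k))$ over $g\in\mathcal G$ and $k\in[\![1;C]\!]$. Put $\|\mu\|_{\mathcal T}=\sup_{T\in\mathcal T}|\mu(T)|$. Let $P_n$ be the empirical measure of $n$ independent copies of $X$. The estimate $\hat P$ minimizes $\|Q_X-P_n\|_{\mathcal T}$ over $Q\in\mathcal I$, and the classifier $\hat g$ minimizes $L_{\hat P}$ over $\mathcal G$. Both minimizations are performed to within $n^{-1/2}$.

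**3.2 Guaranteed Risk** The guarantee tolerates departures from the model.

**Theorem 2** *Let $d\geqslant4C$ and let $\mathcal G$ have type $(D,r,\nu)$. Let $P$ be any problem, and put $\eta=\inf_{Q\in\mathcal I}\|P-Q\|_1$. For $\delta\in(0,1)$, with probability at least $1-\delta$, there is a permutation $\tau$ such that*
$$\sup_{g\in\mathcal G}\left|L_P(g)-L_{\hat P^\tau}(g)\right|\leqslant\varepsilon:=K\Lambda\left(\eta+\sqrt{\frac{(D+d)\ln(2r)+\ln(1/\delta)}n}\right),$$
*where $K$ depends on $C$ and $\nu$ only. If $\mathcal G$ is stable under permutations of the categories, then on the same event*
$$L_P(\tau\circ\hat g)\leqslant\inf_{g\in\mathcal G}L_P(g)+3\varepsilon.$$

The IKM with a linear kernel selects the category maximizing $R_k-a_k\|x-O_k\|^p$. For fixed rational $p$, this rule is semi-algebraic in the $3C$ numbers $R_k$, $a_k$ and $\|x-O_k\|^2$. Its type is therefore $(C(d+2),r,\nu)$, with $r$ and $\nu$ depending on $C$ and $p$ only. On $\mathcal I$, the best such machine is thus learned without labels, up to a permutation, at the rate $\Lambda\sqrt{d/n}$. No margin and no bound on the parameters are required. This complements the bound of Guermeur and Wicker (2025), which uses labels but holds for every distribution and does not involve $d$.

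Unbounded isotropic categories with separated centers are covered by truncation, which gives $\eta\leqslant2P(\|X-O_Y\|>\sigma\sqrt d)$. For normal categories with standard deviations at most $\sigma/2$, this is exponentially small in $d$.

The permutation can be chosen by minimizing the empirical risk on $n'$ further labeled examples. By Hoeffding's inequality, this adds at most $\sqrt{2\ln(2\,C!/\delta)/n'}$ to the risk with probability $1-\delta$. The number of labels needed does not depend on $d$ or on $\mathcal G$.

## 4 Comparison with Supervised Learning

We now take the Bayes risk as the benchmark, under a mild regularity condition.

**Definition 5** (Bounded variation) For $B\geqslant1$, let $\mathcal I_B$ be the set of problems in $\mathcal I$ such that, for all $k$ and all $h\in\mathbb R^d$,
$$\|O_k\|\leqslant B\sigma\quad\text{and}\quad\|F_k(\cdot+h)-F_k\|_1\leqslant B\|h\|/\sigma.$$
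Let $\mathcal R_n^{\rm lab}$ and $\mathcal R_n^{\rm unl}$ be the values of
$$\inf_{\hat g}\sup_{P\in\mathcal I_B}\mathbb E\left[\min_\tau L_P(\tau\circ\hat g)-L_P^*\right]$$
when $\hat g$ is computed from $n$ labeled examples and from $n$ unlabeled examples, respectively.

**Theorem 3** *If $n\geqslant d\geqslant4C$, then*
$$\mathcal R_n^{\rm lab}\leqslant\mathcal R_n^{\rm unl}\leqslant K\Lambda\,(d/n)^{1/3},$$
*where $K$ depends on $C$ and $B$ only. If moreover $\Delta\leqslant\sigma$, $d\geqslant16C$ and $B\geqslant\max\{18,C\}$, then*
$$\mathcal R_n^{\rm lab}\geqslant c\,(d/n)^{1/3},$$
*where $c$ depends on $C$ only.*

Under these conditions, and for fixed $C$, $B$ and $\sigma/\Delta$, revealing all the labels improves the minimax excess risk by at most a constant factor, uniformly in $d$ and $n$. The lower bound also applies to the ordinary excess risk, which is at least as large.

## 5 Conclusions and Open Problems

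For isotropic categories with separated centers and bounded radii in dimension $d\geqslant4C$, recovering the labeled distribution from the unlabeled one, up to a permutation, is a well-posed problem. Its condition number is at most of order $(1+\sigma/\Delta)^{2C-1}$, and truncated normal categories already attain this order. Allowing arbitrary profiles therefore does not worsen it.

Three questions remain open here. The inversion formula does not cover $2\leqslant d<4C$. The dependence on $C$ has not been optimized. Finally, our estimators are defined by minimum distance, and we make no claim about their running time.

## Appendix A: Technical Lemmas

The first lemma provides interpolating polynomials whose coefficient bounds do not depend on how far apart the nodes are spread.

**Lemma 2** *Let $c_1,\dots,c_N\in\mathbb R$ and $A\subset[\![1;N]\!]$ satisfy $|c_j-c_l|\geqslant\Delta'>0$ for $j\in A$, $l\notin A$. After renumbering the indices, there are real polynomials $q_k(t)=\sum_{m=0}^{N-k}q_{k,m}(t-c_k)^m$, $1\leqslant k\leqslant N$, such that*
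$$q_k(c_j)=\mathbb 1_A(j)\ \text{ for }j\geqslant k,\qquad|q_{k,m}|\leqslant3N4^N(4/\Delta')^m.$$

*Proof* Suppose that the first $k-1$ indices have been chosen, and let $I$ be the set of the others. Put
$$W(t)=\prod_{l\in I}(\Delta'+|t-c_l|),\qquad\Pi(t)=\prod_{l\in I}(t-c_l).$$
Give the number $k$ to an index $j\in I$ minimizing $W(c_j)$. Let $U\subset\mathbb C$ be the union of the open discs of radius $\Delta'/2$ centered at the $c_j$, $j\in A\cap I$. Following Hermite's interpolation formula, set
$$q_k(t)=\frac1{2\pi i}\oint_{\partial U}\frac{\Pi(\zeta)-\Pi(t)}{(\zeta-t)\Pi(\zeta)}\,\mathrm d\zeta,$$
with $q_k=0$ if $U$ is empty. This is a polynomial of degree at most $N-k$, and it is real by symmetry. For $t\notin\partial U$,
$$q_k(t)=\mathbb 1_U(t)-\frac{\Pi(t)}{2\pi i}\oint_{\partial U}\frac{\mathrm d\zeta}{(\zeta-t)\Pi(\zeta)},$$
which gives the required values at the nodes.

Every $\zeta\in\partial U$ is at distance at least $\Delta'/2$ from all the $c_l$, $l\in I$, and at distance exactly $\Delta'/2$ from one of them, say $c_j$. Hence $\Delta'+|c_j-c_l|\leqslant4|\zeta-c_l|$ for $l\in I$, and
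$$|\Pi(\zeta)|\geqslant4^{-N}W(c_j)\geqslant4^{-N}W(c_k).$$
On the circle $|t-c_k|=\Delta'/4$, we have $|\Pi(t)|\leqslant W(c_k)$ and $|\zeta-t|\geqslant\Delta'/4$. The length of $\partial U$ is at most $N\pi\Delta'$, so $|q_k|\leqslant1+2N4^N$ on this circle. Cauchy's estimates conclude the proof. ∎

**Lemma 3** *In the setting of Definition 2, let $d'=d-N+1$. Every move $\Psi$ is injective on $\Omega_s$, with Jacobian*
$$w^{d'/2-1}\,(1+\gamma+\ell/\varrho).$$

*Proof* Write $x'=\Psi(x)=y'+z'$. Then $\|z'\|^2=\varrho^2w(x)$ and $\ell(x)=\ell(x')+a^2\varrho$. With $\xi=w^{-1/2}$, we obtain
$$\|z'\|^2=(1+\gamma+a^2)\varrho^2+2\ell(x')\varrho,\qquad\varrho^2=\xi^2\|z'\|^2,\tag{2}$$
$$x=y'-a\varrho v+\xi z'.\tag{3}$$
For $z'\neq0$, Eq. 2 has exactly one solution with $\varrho>0$ and $\xi>0$. Thus $x'$ determines $x$.

In the coordinates $(y,t,z/\varrho)$ with $t=\varrho^2$, Lebesgue measure has density $\frac12t^{d'/2-1}$. The move changes only $u$ and $t$, which become
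$$u'=u+a\sqrt t,\qquad t'=wt=(1+\gamma-a^2)t+2\ell\sqrt t.$$
Since $\partial\ell/\partial u=-a$,
$$\det\frac{\partial(u',t')}{\partial(u,t)}=\det\begin{pmatrix}1&a/(2\varrho)\\-2a\varrho&1+\gamma-a^2+\ell/\varrho\end{pmatrix}=1+\gamma+\ell/\varrho.$$
Multiplying by $(t'/t)^{d'/2-1}$ gives the result. ∎

We now build the inversion formula, under the hypotheses of Lemma 1.

*The frame.* Let $E$ be an affine subspace of dimension $N-1$ containing the centers. For a uniformly random unit vector $v$ parallel to $E$, a fixed unit vector $v_0$ parallel to $E$, and $t\leqslant1$, the event $|\langle v,v_0\rangle|<t$ has probability at most $t\sqrt N$. There are at most $N^2/4$ pairs with $j\in A$ and $l\notin A$. By a union bound, we can fix $v$ such that the numbers $c_j=\langle v,O_j\rangle$ satisfy the hypothesis of Lemma 2 with $\Delta'=\Delta/N^3$. We adopt the numbering given by that lemma.

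*The weights.* Let $\epsilon=1/(N\sqrt d)$. Let $\beta$ be the convolution of $N$ uniform densities on $[0,\epsilon/(2N)]$ with a smooth density supported in $[0,\epsilon/2]$. It is a smooth probability density supported in $[0,\epsilon]$. Differentiating $m$ of the uniform factors gives
$$\|\beta^{(m)}\|_1\leqslant(4N/\epsilon)^m=(4N^2\sqrt d)^m,\qquad m\leqslant N.\tag{4}$$
Given $s$, put $\beta_l(t)=\beta(s_lt)$. Let $J_0=\delta_0$ be the unit mass at $0$. For $m\geqslant1$, let $J_m$ be the measure $\gamma^{m-1}\mathrm d\gamma/(m-1)!$ on $\mathbb R_+$. Define signed measures in $(\mathbf a,\gamma)$ by
$$\lambda_{s,k,m}=\bigotimes_{l<k}\big(\delta_0-\beta_l(a_l)\,\mathrm da_l\big)\otimes\beta_k^{(m)}(a_k)\,\mathrm da_k\otimes\bigotimes_{l>k}\delta_0\otimes J_m.$$
They are carried by the parameters allowed in Definition 2.

**Lemma 4** (Inversion formula) *Suppose that $F_j=G_j(\|\cdot-O_j\|^2)$, with every $G_j$ smooth and compactly supported. Then, for all $x\in\Omega_s$,*
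$$F_A(x)=\sum_{k=1}^N\sum_{m=0}^{N-k}q_{k,m}\left(-\frac\varrho2\right)^m\int F(\Psi_{\mathbf a,\gamma}(x))\,\mathrm d\lambda_{s,k,m}(\mathbf a,\gamma).\tag{5}$$

*Proof* Fix $x$ and $j$. By linearity, it suffices to show that the right-hand side, with $F_j$ in place of $F$, equals $\mathbb 1_A(j)F_j(x)$. On smooth compactly supported functions of one variable, define the commuting operators
$$H_lG(t)=\int G\big(t+2\varrho(c_l-c_j)\alpha\big)\,\beta_l(\alpha)\,\mathrm d\alpha.$$
Note that $H_j=\mathrm{Id}$. Taylor's formula gives
$$\int G^{(m)}(t+\gamma\varrho^2)\,J_m(\mathrm d\gamma)=(-\varrho^{-2})^m\,G(t).$$
Integrating by parts $m$ times in $\alpha$ and then using this identity, we get
$$\left(-\frac\varrho2\right)^m\iint G\big(t+\gamma\varrho^2+2\varrho(c_k-c_j)\alpha\big)\,\beta_k^{(m)}(\alpha)\,\mathrm d\alpha\,J_m(\mathrm d\gamma)=(c_j-c_k)^mH_kG(t).$$
By Eq. 1, the quantity to be computed is therefore the value at $\|x-O_j\|^2$ of
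$$\sum_{k=1}^Nq_k(c_j)\,H_k\prod_{l<k}(\mathrm{Id}-H_l)\,G_j.$$
The terms with $k>j$ vanish, since they contain the factor $\mathrm{Id}-H_j$. For $k\leqslant j$, we have $q_k(c_j)=\mathbb 1_A(j)$. The remaining sum telescopes:
$$\sum_{k\leqslant j}H_k\prod_{l<k}(\mathrm{Id}-H_l)=\mathrm{Id}-\prod_{l\leqslant j}(\mathrm{Id}-H_l)=\mathrm{Id}.\qquad∎$$

## Appendix B: Proofs of the Results of Section 2

*Proof of Lemma 1* Both sides of the inequality are continuous in the $F_j$ for the $L^1$ norm. We may therefore assume that each $G_j$ is smooth and compactly supported in $(0,\sigma^2d)$. Let $Z$ denote the supremum in the statement.

Fix $s$, a move $\Psi$ on $\Omega_s$, and $m\leqslant N-1$. Put $b=(d'+m)/2$, so that $1<b\leqslant d/2$. Make the change of variables $x'=\Psi(x)$, and let $\varrho'=\varrho\sqrt w$ be the distance from $x'$ to $E$. Lemma 3 gives
$$\int_{S\cap\Omega_s}\varrho^mF(\Psi(x))\,\mathrm dx=\int_{\Psi(S\cap\Omega_s)}(\varrho')^m\,\frac{w^{1-b}}{1+\gamma+\ell/\varrho}\,F(x')\,\mathrm dx',$$
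where $w$ and $\ell/\varrho$ are evaluated at $\Psi^{-1}(x')$. We examine the two factors in front of $F$.

Since the centers lie in $E$, the function $F$ vanishes where $\varrho'>\sigma\sqrt d$. The first factor can thus be replaced by $\min\{\varrho',\sigma\sqrt d\}^m$, a nondecreasing function of $\varrho^2w$ bounded by $(\sigma\sqrt d)^m$.

The second factor is a positive decreasing function of $w$, because $\ell/\varrho$ is an increasing affine function of $w$. We have $\ell\geqslant0$, $w\geqslant(1+\gamma)(1-1/d)$ and $(1-1/d)^{-d/2}\leqslant2$, so this factor is at most $2(1+\gamma)^{-b}$.

Write each factor as the integral of the indicators of its strict superlevel sets. The intersection of two such sets with $\Psi(S\cap\Omega_s)$ belongs to $\mathcal T_N(S)$. Consequently,
$$\left|\int_{S\cap\Omega_s}\varrho^mF(\Psi(x))\,\mathrm dx\right|\leqslant2(\sigma\sqrt d)^m(1+\gamma)^{-b}Z.\tag{6}$$

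The condition $d\geqslant2N$ gives $b-m\geqslant(d-2N+2)/2\geqslant d/(2N)$. Hence
$$\int(1+\gamma)^{-b}J_m(\mathrm d\gamma)=\frac{\Gamma(b-m)}{\Gamma(b)}\leqslant\left(\frac{2N}d\right)^m.\tag{7}$$

Now integrate Eq. 5 over $S\cap\Omega_s$. Fubini's theorem applies, since Eq. 6 also holds with $|F|$ and $\|F\|_1$ in place of $F$ and $Z$. By Eqs. 4, 6 and 7 and Lemma 2, the term of index $(k,m)$ is bounded in absolute value by
$$|q_{k,m}|\,2^{-m}\cdot2^{k-1}(4N^2\sqrt d)^m\cdot2(\sigma\sqrt d)^m\left(\frac{2N}d\right)^mZ\leqslant3N8^N\left(\frac{16N^6\sigma}\Delta\right)^mZ.$$
The powers of $d$ have cancelled. At most $N+1$ of the disjoint sets $\Omega_s$ are nonempty, and they cover $\mathbb R^d$ up to a null set. Summing over $s$, $k$ and $m$ proves the lemma, with
$$K_N=3(N+1)N^38^N(16N^6)^{N-1}.\qquad∎$$

*Proof of Theorem 1* The left inequality holds for every $\tau$, by marginalization.

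Let $(O_k,F_k)$ and $(O_k',F_k')$ describe $P$ and $Q$. Link $O_k$ to $O'_l$ when their distance is less than $\Delta/2$. Each center has at most one link. We can therefore relabel $Q$ by a permutation $\tau$ so that linked centers have the same index. After this relabeling, any two centers with different indices are at least $\Delta/2$ apart.

Apply Lemma 1 to the $N=2C$ functions $F_1,\dots,F_C,-F_1',\dots,-F_C'$, with separation $\Delta/2$ and with $A$ selecting $F_k$ and $-F_k'$. For every $k$ and every Borel set $S$,
$$\left|\int_S(F_k-F_k')\right|\leqslant2^{2C-1}K_{2C}\,\Lambda\sup_{T\in\mathcal T_{2C}(S)}|P_X(T)-Q_X(T)|.\tag{8}$$
The supremum is at most $\|P_X-Q_X\|_1$. Take for $S$ the set $\{F_k>F_k'\}$ and then its complement, and sum over $k$. ∎

*Proof of Proposition 1* We use moment matching, as do Heinrich and Kahn (2018) and Wu and Yang (2020). By scaling, let $\sigma=2$.

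Take $t_j=j$ for $0\leqslant j\leqslant2C-2$, and $t_{2C-1}=T\geqslant2C-1$. The coefficients $w_j=\prod_{l\neq j}(t_j-t_l)^{-1}$ of the divided difference at these nodes alternate in sign and sum to zero. Dividing the $|w_j|$ by a common constant thus yields two probability vectors, one on the even indices and one on the odd indices. As $T\to\infty$, the weight of index $2C-1$ tends to zero, while all the others have positive limits. Fix $T=T(C)$ such that the smallest weights of the two vectors differ.

Use these vectors as priors for categories $\mathcal N(\Delta t_je_1,I_d)$. The two mixtures differ only through the densities $f$ and $\tilde f$ of their first coordinate. Let $\varphi$ be the standard normal density. Since $\Delta\leqslant2$, the mean value theorem for divided differences gives
$$|f(t)-\tilde f(t)|\leqslant K\Delta^{2C-1}\sup_{0\leqslant h\leqslant2T}|\varphi^{(2C-1)}(t-h)|.$$
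Also $f(t)\geqslant\inf_{0\leqslant h\leqslant2T}\varphi(t-h)$. It follows that $\int(f-\tilde f)^2/f\leqslant K\Delta^{4C-2}$, so the Hellinger distance between the mixtures is at most $K/\Lambda$.

Condition each category on the ball of radius $2\sqrt d$ about its center. This gives problems $P,Q\in\mathcal I$ with the same priors as before. It changes the Hellinger distance by an amount that tends to zero as $d\to\infty$, so this distance remains at most $2K/\Lambda$ for large $d$. Finally, $\|P_X^n-Q_X^n\|_1$ is at most $2\sqrt n$ times the Hellinger distance. ∎

## Appendix C: Proof of Theorem 2

*Capacity of the test sets.* We use the following result of Goldberg and Jerrum (1995). Suppose that a class of sets has $D'$ real parameters, and that membership is a fixed Boolean function of $r'$ polynomial equalities or inequalities of degree at most $\nu'$ in the point and the parameters. Then its VC dimension is at most $2D'\log_2(8e\nu'r')$.

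Fix $k$, and let $N=2C$. A set $T\in\mathcal T_N(g_\theta^{-1}(k))$ is specified by $D+Nd+3N+3$ real numbers. These are $\theta$, a point of $E$, an orthonormal basis of the direction of $E$ starting with $v$, the numbers $c_l$, $s_l$, $a_l$, and $\gamma,t_1,t_2$.

A point $x'$ belongs to $T$ if and only if $z'\neq0$ and the point $x$ defined by Eqs. 2 and 3 satisfies
$$g_\theta(x)=k,\qquad s_l(c_l-\langle v,x\rangle)>0\ \text{ for all }l,\qquad\|z'\|^2>t_1,\qquad t_2\xi^2>1.$$
These conditions depend on the signs of $r+N+2$ polynomials in $x'$, the parameters and $(\varrho,\xi)$.

The positive solution $(\varrho,\xi)$ of Eq. 2 is unique. Hence each sign condition can be expressed separately, by a formula stating that there exist $\varrho,\xi>0$ satisfying Eq. 2 and that condition. Such a formula involves five polynomials in $(\varrho,\xi)$ of degree at most $\max\{\nu,2\}$. Their coefficients are polynomials of degree $O(\nu)$ in $x'$ and the parameters.

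Apply the Tarski–Seidenberg theorem with these coefficients as the free variables. Their number is bounded in terms of $\nu$. Each formula thus becomes a Boolean combination of polynomial inequalities whose number and degrees are bounded in terms of $\nu$ alone. Applying the Goldberg–Jerrum bound and taking the union over $k$, we find that $\mathcal T$ has VC dimension at most
$$V=K(D+d)\ln(2r).$$

*Estimation.* By the VC inequality in its chaining form (Devroye and Lugosi 2001, Chapters 3 and 4), with probability at least $1-\delta$,
$$\|P_n-P_X\|_{\mathcal T}\leqslant K\sqrt{\frac{V+\ln(1/\delta)}n}.$$
Choose $Q\in\mathcal I$ with $\|P-Q\|_1\leqslant\eta+n^{-1/2}$. By the definition of $\hat P$,
$$\|\hat P_X-Q_X\|_{\mathcal T}\leqslant2\|Q_X-P_n\|_{\mathcal T}+n^{-1/2}\leqslant2\eta+2\|P_n-P_X\|_{\mathcal T}+3n^{-1/2}.$$

The risk of $g$ in a problem with densities $F_k$ is $1-\sum_k\int_{g^{-1}(k)}F_k$. Apply Eq. 8 to the pair $(Q,\hat P)$ with $S=g^{-1}(k)$. The permutation $\tau$ in that inequality depends on the centers only, so
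$$\sup_{g\in\mathcal G}|L_Q(g)-L_{\hat P^\tau}(g)|\leqslant K\Lambda\,\|\hat P_X-Q_X\|_{\mathcal T}.$$
Together with $|L_P(g)-L_Q(g)|\leqslant\|P-Q\|_1$, this proves the first assertion.

For the second, note that $L_{\hat P^\tau}(\tau\circ g)=L_{\hat P}(g)$. Thus $\tau\circ\hat g$ minimizes $L_{\hat P^\tau}$ over $\mathcal G$ to within $n^{-1/2}\leqslant\varepsilon$. Applying the first assertion twice completes the proof. ∎

## Appendix D: Proof of Theorem 3

By scaling, let $\sigma=1$. The inequality $\mathcal R_n^{\rm lab}\leqslant\mathcal R_n^{\rm unl}$ holds because labels can be ignored.

**D.1 Upper Bound** We first bound the metric entropy of $\mathcal I_B$. Write $F_k(x)=\psi(\|x-O_k\|)$ and $\phi(t)=\alpha_dt^{d-1}\psi(t)$, where $\alpha_d$ is the area of the unit sphere. For a fixed center, $F_k\mapsto\phi$ is an $L^1$ isometry.

Suppose first that $F_k$ is smooth. Then $\|\partial_1F_k\|_1\leqslant B$. The mean of $|x_1|$ on the unit sphere is at least $c/\sqrt d$, so
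$$\int\alpha_dt^{d-1}|\psi'(t)|\,\mathrm dt\leqslant KB\sqrt d.$$
Moreover, $\psi\geqslant0$ and $\int(d-1)t^{d-2}\psi=-\int t^{d-1}\psi'$. Therefore $\int|\phi'|\leqslant2KB\sqrt d$. Isotropic mollification and lower semicontinuity extend this bound on the variation of $\phi$ to the general case.

Thus $\phi$ is a difference of two monotone functions on $[0,\sqrt d]$, each bounded by $KB\sqrt d$. The monotone functions from $[0,1]$ to $[0,1]$ have $\epsilon$-entropy at most $K/\epsilon$ in $L^1$ (van der Vaart and Wellner 1996, Theorem 2.7.5). After rescaling, the functions $\phi$ have $\epsilon$-entropy at most $KBd/\epsilon$.

Moving a center by $\epsilon/B$ changes $F_k$ by at most $\epsilon$. Each center therefore contributes at most $d\ln(1+2B^2/\epsilon)$ to the entropy. It follows that $\mathcal I_B$ has an internal $\epsilon$-net of cardinality $N_\epsilon\leqslant\exp(Kd/\epsilon)$, with $K=K(C,B)$.

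Apply the minimum distance estimate of Yatracos (1985) to the marginals of the problems in this net. It selects $\hat P$ such that
$$\mathbb E\|\hat P_X-P_X\|_1\leqslant3\epsilon+K\sqrt{\ln(2N_\epsilon)/n}$$
(see Devroye and Lugosi, 2001, Chapter 7). With $\epsilon=(d/n)^{1/3}$, Theorem 1 gives
$$\mathbb E\min_\tau\|P-\hat P^\tau\|_1\leqslant K\Lambda(d/n)^{1/3}.$$
If $\hat g$ is a Bayes classifier of $\hat P$, then $L_P(\tau\circ\hat g)-L_P^*\leqslant\|P-\hat P^\tau\|_1$. This proves the upper bound.

**D.2 Lower Bound** Here $\Delta\leqslant1$ and $d\geqslant32$.

*Construction.* Let $J=\lfloor d/32\rfloor\geqslant d/64$. For $i\in[\![1;J]\!]$, consider the shell
$$S_i=\{x:\ d-16i<\|x\|^2\leqslant d-16(i-1)\}.$$
Let $f$ be the average of the uniform densities on these shells. Call *core* of $S_i$ the part where $\|x\|^2$ lies in the middle quarter of its range. On $S_i$ we have $\|x\|^2\geqslant d/2$, so the volume element in the variable $\|x\|^2$ varies by a factor of at most $e^{16}$. The core thus carries at least a fraction $e^{-16}/4$ of the volume of $S_i$.

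Let $b\geqslant8$ be an integer. Cut each core into $2b$ concentric shells of equal volume, and group consecutive ones in pairs. There are $M=bJ$ pairs, each of $f$-mass at least $c/M$. Let $\chi_j$ equal $1$ on the first shell of pair $j$, $-1$ on the second, and $0$ elsewhere.

Put $O_k=(k-1)\Delta e_1$. For $\omega\in\{-1,1\}^M$, define $P_\omega$ by
$$F_1=\frac f2\left(1+\frac1b\sum_j\omega_j\chi_j\right),\qquad F_2=\frac12f(\cdot-O_2),\qquad F_k=0\ \text{ for }k\geqslant3.$$

*Membership in $\mathcal I_B$.* Each $S_i$ fills at least half of the ball bounded by its outer sphere. Hence $F_1$ and $F_2$ are linear combinations of uniform densities on balls of radius at least $\sqrt{d/2}$, with coefficients whose absolute values sum to at most $6$.

The volume of the unit ball of $\mathbb R^{d-1}$ is at most $\sqrt d$ times that of the unit ball of $\mathbb R^d$. Translating the uniform density on a ball of radius $t$ by $h$ therefore changes it by at most $2\sqrt d\,\|h\|/t$ in $L^1$. This is at most $3\|h\|$ here. Thus $P_\omega\in\mathcal I_B$ when $B\geqslant\max\{18,C\}$.

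*Separation of the Bayes rules.* On a sphere of radius at most $\sqrt d$ centered at $0$, Markov's inequality shows that $|x_1|\leqslant2$ on at least three quarters of the surface. If such a point lies in the core of $S_i$, then
$$\big|\|x-O_2\|^2-\|x\|^2\big|\leqslant5,$$
so $x-O_2\in S_i$ and $F_2(x)=f(x)/2$.

Suppose that this point belongs to pair $j$ and that $\omega_j\neq\omega_j'$. Then $P_\omega$ and $P_{\omega'}$ have different Bayes decisions at $x$, each with a gap of at least $f(x)/(2b)$. Consequently, for every classifier $g$,
$$\big(L_{P_\omega}(g)-L^*_{P_\omega}\big)+\big(L_{P_{\omega'}}(g)-L^*_{P_{\omega'}}\big)\geqslant\frac c{bM}\,|\{j:\omega_j\neq\omega'_j\}|.$$

By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there is a set $W$ of at least $2^{M/8}$ sign vectors at mutual Hamming distances at least $M/8$. Hence there is an absolute constant $c_0>0$ such that any classifier has excess risk below $c_0/b$ for at most one $\omega\in W$. Allowing all permutations, it reaches this accuracy for at most $C!$ elements of $W$.

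*Information.* Let $P_0$ be the unperturbed problem. Then $\mathrm{KL}(P_\omega\|P_0)\leqslant\chi^2(P_\omega\|P_0)\leqslant b^{-2}$. If $\omega$ is uniform on $W$, its mutual information with $n$ labeled examples is thus at most $n/b^2$.

Let $\pi$ be the probability that some relabeling of $\hat g$ has excess risk below $c_0/b$. If $\omega$ and the sample were independent, this event would have probability at most $C!/|W|$. The data processing inequality gives Fano's bound
$$\pi\left(\frac{M\ln2}8-\ln C!\right)\leqslant\frac n{b^2}+\ln2.$$

Take $b=\lceil K_1(n/d)^{1/3}\rceil$. Then $M\geqslant K_1$ and $n/b^2\leqslant64M/K_1^3$. For $K_1=K_1(C)$ large enough, it follows that $\pi\leqslant1/2$. Therefore
$$\mathcal R_n^{\rm lab}\geqslant\frac{c_0}{2b}\geqslant c\,(d/n)^{1/3}.\qquad∎$$
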